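# LipATE: Doubly Robust Private Inference for Average Treatment Effects at the Privacy Cost of a Sample Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals (CIs) for the average treatment effect (ATE) are often computed from sensitive observational records. Under differential privacy (DP), a bounded mean can be released with noise of order $1/(n\varepsilon)$. The ATE appears harder, because one record can change the fitted nuisance functions everywhere. We show that the same noise level suffices. For arbitrary public dictionaries of outcome and propensity models, we construct an estimator with sensitivity $O(1/n)$ on *every* dataset. Its expected distance from the oracle doubly robust estimator is $O(\rho_\mu\rho_\pi)$, where $\rho_\mu,\rho_\pi$ are non-private learning rates, up to an arbitrarily small loss in the exponent. The resulting framework, LipATE, (i) privatizes this estimator, (ii) privatizes its variance, and (iii) returns asymptotically valid pure-DP CIs. It attains the minimax rate $n^{-1/2}+\rho_\mu\rho_\pi+1/(n\varepsilon)$. Under the product-rate condition, efficient private estimation is therefore possible if and only if $\sqrt n\,\varepsilon\to\infty$. For Hölder nuisances, a linear-time variant extends this conclusion to every smoothness level above the non-private threshold.

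## 1 Introduction

Observational studies of a treatment usually report the *average treatment effect (ATE)* together with a *confidence interval (CI)*. The standard tool is augmented inverse probability weighting (AIPW; Robins et al., 1994). It is efficient when the errors of the fitted outcome regression and propensity score vanish and have a product of order $o(n^{-1/2})$ (Chernozhukov et al., 2018).

When the records are sensitive, *differential privacy (DP)* limits what a release reveals about any one person (Dwork et al., 2006). A registry or biobank serves many analyses, so each receives only a small budget $\varepsilon$. The dependence of the error on $\varepsilon$ determines how many analyses the data can support.

Schröder et al. (2025) set an ambitious goal in PrivATE: *keep flexible nuisance models and the product-rate condition, but add only about as much noise as for a sample mean.* Their noise is calibrated to the influence function. DP, however, is a worst-case requirement, and Neyman orthogonality holds only on average. Under their nuisance assumptions, one record can move AIPW by order $n^{-2/3}$, and the release is then not private (Supplement A.2).

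The known remedies either privatize the nuisance functions or train them on small subsets. Both make the nuisance rates depend on the privacy requirement. This leaves a basic question: *does adjusting for confounding make privacy more expensive?*

We show that, in the usual regime for doubly robust inference, it does not. Our estimator, LipATE, is Lipschitz in the Hamming distance. It uses only optimal values and log-partition functions of empirical criteria. These are stable even when the fitted models are not.

**Main contributions:** (1) We construct an ATE estimator with global sensitivity $O(1/n)$ and a doubly robust oracle inequality for arbitrary, possibly misspecified, dictionaries (Theorem 4.4). (2) We derive private CIs that are asymptotically valid for every budget sequence and efficient when $\sqrt n\,\varepsilon\to\infty$ (Theorem 4.6). (3) We show that the rate and the budget threshold are optimal (Theorem 5.1), and go beyond the product-rate condition in Hölder models (Theorem 5.2).

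## 2 Related work

**Differentially private ATE estimation:** Lee et al. (2019), Ohnishi and Awan (2024), and Stewardson et al. (2026) privatize a logistic propensity model. Guha and Reiter (2025) aggregate estimates from disjoint subsets. The closest model-agnostic method with a worst-case privacy proof is that of Lebeda et al. (2025). It averages learners trained on $K$ folds and has sensitivity of order $1/K$. Efficiency then requires $K\gg\sqrt n$ even at a fixed budget, so each learner sees $o(\sqrt n)$ records. Kormos and van der Vaart (2026) study rate double robustness under local privacy, which is a different model.

**Differentially private inference for general statistics:** Sample-and-aggregate (Nissim et al., 2007) preserves efficiency under a small-bias condition (Smith, 2011). Linder et al. (2025) and Steinke and Steinke (2025) privatize black-box statistics. Their guarantees require accuracy on small subsets, or on very many large subsets simultaneously.

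Small subsets are costly. If both nuisance rates are $n^{-0.3}$, training on $n\varepsilon$ records gives the bias bound $(n\varepsilon)^{-0.6}$. This is negligible only for $\varepsilon\gg n^{-1/6}$, whereas LipATE needs $\varepsilon\gg n^{-1/2}$.

**Non-private inference for the ATE:** The product of nuisance errors is unavoidable without further structure (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Refinements are possible when approximation and estimation errors are separated (Gu et al., 2026). In Hölder models, the root-$n$ threshold is a total smoothness of $d/2$ (Robins et al., 2008, 2009; Liu et al., 2017).

**Research gap:** To our knowledge, no earlier estimator provably combines worst-case sensitivity $O(1/n)$ with efficiency for general nuisance classes under the product-rate condition.

## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for the $L_2(P_X)$ norm, $\mathbb P_n$ for the empirical mean, and $\circ$ for the coordinatewise product. Unless stated otherwise, $C$ denotes a constant that depends only on the parameters $\kappa$ and $\gamma$ below.

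**Setting:** The dataset $D$ has $n\ge4$ i.i.d. records $Z_i=(X_i,A_i,Y_i)\in\mathcal X\times\{0,1\}\times[0,1]$ with law $P$, where $\mathcal X$ is a standard Borel space. Let $\pi(x)=P(A=1\mid X=x)$ and $\mu_j(x)=\mathbb E[Y\mid X=x,A=j]$. We assume $\kappa\le\pi\le1-\kappa$ for a known $\kappa\in(0,1/2)$.

**Objective:** Under consistency and unconfoundedness, the ATE is $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$. For candidate nuisances $\eta=(m_0,m_1,p)$, the AIPW score is

$$\Gamma_\eta(Z)=m_1(X)-m_0(X)+\frac{A(Y-m_1(X))}{p(X)}-\frac{(1-A)(Y-m_0(X))}{1-p(X)}.$$

If $m_j\in[0,1]$ and $p\in[\kappa,1-\kappa]$, then $|\Gamma_\eta|\le1/\kappa$. Let $\Gamma$ be the score at the true nuisances and $\sigma^2=\operatorname{Var}\Gamma$. The *oracle estimator* is $\tilde\tau=\mathbb P_n\Gamma$. An estimator is *efficient* if it equals $\tilde\tau+o_P(n^{-1/2})$.

### 3.1 Differential privacy

**Definition 3.1.** Datasets are *neighbors*, $D\sim D'$, if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$. It is $\varepsilon$-DP if $\delta=0$. The *sensitivity* of a statistic $T$ is $\sup_{D\sim D'}|T(D)-T(D')|$.

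If $T$ has sensitivity at most $\Delta$ and $W$ is standard Laplace, then $T+(\Delta/\varepsilon)W$ is $\varepsilon$-DP. Budgets add under composition, and post-processing preserves privacy (Dwork and Roth, 2014).

### 3.2 Problem statement

We seek a statistic $\hat\tau$ with two properties. Its sensitivity must be $O(1/n)$ on all datasets, including those that fit no model. Its distance from $\tilde\tau$ must be bounded by a product of nuisance rates that do not involve $\varepsilon$.

## 4 The LipATE framework

### 4.1 Overview

There are three steps. **① ATE privatization:** construct $\hat\tau$ and add Laplace noise (→ Theorem 4.4). **② Variance privatization:** construct a low-sensitivity estimate of $\mathbb E\Gamma^2$ (→ Theorem 4.5). **③ CI construction:** calibrate the interval to the sum of the sampling error and the privacy noise (→ Theorem 4.6).

### 4.2 Mathematical preliminaries

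Fix any $\gamma\in(0,1)$. Small values give better rates and larger constants.

**Definition 4.1.** A *dictionary* $\mathcal D$ is a nonempty finite set of measurable functions, chosen without seeing the data, with code lengths $1\le\ell(f)\le n$ satisfying $\sum_f e^{-\ell(f)}\le1$. Its rate for a target $h$ is defined by

$$\rho(h;\mathcal D)^2=\min_{f\in\mathcal D}\Big\{\|f-h\|^2+\frac{\ell(f)}{n^{1-\gamma}}\Big\}.$$

The analyst supplies $\mathcal D_\mu$, with values in $[0,1]$, and $\mathcal D_\pi$, with values in $[\kappa,1-\kappa]$. We set $\rho_\mu=\max_j\rho(\mu_j;\mathcal D_\mu)$ and $\rho_\pi=\rho(\pi;\mathcal D_\pi)$.

The quantity $\rho^2$ is the index of resolvability (Barron and Cover, 1991), the usual risk bound for penalized least squares, at sample size $n^{1-\gamma}$. A dictionary may combine trees, sparse regressions and neural networks with discretized parameters. No convexity, smoothness or stability is required. Moreover, good dictionaries exist whenever good learners do.

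**Lemma 4.2 (Learnable classes).** *Let $\mathcal H$ be a class of functions with values in $[\kappa,1-\kappa]$, let $\nu$ be a known law on $\mathcal X$, and let $\beta\in(0,1/2]$. Suppose that for every $m$ some learner, given $m$ draws of $X\sim\nu$ with Bernoulli$(h(X))$ labels, satisfies $\sup_{h\in\mathcal H}\mathbb E\|\hat h-h\|_{L_2(\nu)}\le C_0m^{-\beta}$. Then there is a dictionary such that, for all $h\in\mathcal H$ and all $P_X\le C_0\nu$,*

$$\rho(h;\mathcal D)\le C'n^{-\beta(1-\gamma)}\sqrt{\log n},\qquad C'=C'(C_0,\beta,\kappa,\gamma).$$

The construction also uses two auxiliary distributions.

**Lemma 4.3 (Matched multipliers).** *Let $J=\lceil1/\gamma\rceil$. There are $S=S(J)\ge1$ and finitely supported laws $\nu_1,\nu_0$ on $[-S,S]$ that have means $1$ and $0$, respectively, and equal moments of orders $2,\dots,J$.*

*Proofs.* See Supplement B.1. ∎

We write $\mathbb E_j$ for expectation over a vector $\omega$ with i.i.d. $\nu_j$ entries, holding the data fixed. Set

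$$K=32S^2n^\gamma/\kappa,\qquad M=160S^2/\kappa^2,\qquad \mathcal T=\{\text{powers of two in }[1/n,1]\}.$$

### 4.3 Framework

#### ① Differentially private ATE estimation

Split the records into halves $I,I'$ of size $N=\lfloor n/2\rfloor$. For the treated arm, put

$$U=AY,\quad U'=\kappa,\quad f_0=\mu_1,\quad g_0=\kappa/\pi,\quad \mathcal F=\mathcal D_\mu,\quad\mathcal G=\{\kappa/p:p\in\mathcal D_\pi\},$$

with inherited code lengths. Then $U'f_0+Ug_0-Af_0g_0$ is $\kappa$ times the treated part of $\Gamma$. This expression is symmetric in $(U,f_0)$ and $(U',g_0)$, as in Robins et al. (2008).

**Integrating out one nuisance.** For $v\in\mathbb R^I$, define

$$L(g)=\sum_{i\in I'}\big(A_ig(X_i)^2-2U_i'g(X_i)\big),\qquad V(v)=K\log\sum_{g\in\mathcal G}\exp\Big\{-\ell(g)+\frac{\sum_{i\in I}v_ig(X_i)-L(g)}{K}\Big\}.$$

For $f\in\mathcal F$, let $R_f=(U_i-A_if(X_i))_{i\in I}$ and

$$\Psi(f)=\sum_{i\in I}U_i'f(X_i)+\mathbb E_1V(\omega\circ R_f)-\mathbb E_0V(\omega\circ R_f).\tag{1}$$

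Equation (1) is the central idea. The function $V$ has bounded sensitivity, but it is biased because $g$ can fit the noise in the residuals. That noise has mean zero, so after multiplication by $\omega$ its first $J$ moments are the same under $\nu_1$ and $\nu_0$. The overfitting bias therefore cancels. The gap between the two means leaves the AIPW correction $\sum_i g_0(X_i)R_{f,i}$.

**Optimizing out the other nuisance.** Let $\psi_t(x)$ be $x/t$ clipped to $[-1,1]$. For $t\in\mathcal T$, define

$$T_t(f,f')=\sum_{i\in I'}\psi_t\big((f'-f)(X_i)\big)\Big(U_i-A_i\frac{(f+f')(X_i)}2\Big),$$

$$Q_t(f)=\max_{t'\in\mathcal T,\ t'\ge t}\ \max_{f'\in\mathcal F}\Big\{T_{t'}(f,f')+\frac{K(\ell(f)-\ell(f'))}{t'}\Big\}\ \ge0,$$

$$\Phi_t=\max_f\{\Psi(f)-MQ_t(f)\}+2M\min_fQ_t(f),\qquad\Phi=\min_{t\in\mathcal T}\Phi_t.\tag{2}$$

The penalty $Q_t$ acts like a squared error with curvature $1/t$, while each record contributes a bounded amount. This permits very unequal nuisance rates.

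**Symmetrizing.** Let $\Phi'$ be (2) with $(U,\mathcal F)$ and $(U',\mathcal G)$ exchanged. Up to the product error, both $\Phi$ and $\Phi'$ are upper bounds on the oracle sum, and at least one is tight. We therefore set $\hat\Theta_I=\min(\Phi,\Phi')$.

Exchange the halves to obtain $\hat\Theta_{I'}$, and let $\hat\theta_1=(\hat\Theta_I+\hat\Theta_{I'})/(2N\kappa)$. Replace $(A,p)$ by $(1-A,1-p)$ to obtain $\hat\theta_0$. The estimator is $\hat\tau=\hat\theta_1-\hat\theta_0$.

**Theorem 4.4 (Double robustness with the sensitivity of a mean).** *For any dictionaries:*

*(a) The sensitivity of $\hat\tau$ is at most $\Delta:=42M/(\kappa n)$.*

*(b) For every $P$ in the setting of Section 3, $\ \mathbb E|\hat\tau-\tilde\tau|\le C\rho_\mu\rho_\pi$.*

*Consequently, for standard Laplace $W_1$, the release $\hat\tau_{\rm DP}=\hat\tau+(2\Delta/\varepsilon)W_1$ is $\varepsilon/2$-DP and*

$$\mathbb E|\hat\tau_{\rm DP}-\tilde\tau|\le C\Big(\rho_\mu\rho_\pi+\frac1{n\varepsilon}\Big).$$

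*Proof.* See Supplement B.2. ∎

**Remark:** Neither $\Delta$ nor $C$ depends on the dictionaries or the dimension of $X$. The estimator needs no knowledge of $\rho_\mu$ and $\rho_\pi$, or of which is smaller.

#### ② Differentially private variance estimation

For $\eta=(m_0,m_1,p)\in\mathcal D_\mu^2\times\mathcal D_\pi$, let $\ell(\eta)$ be the sum of the three code lengths. With $\lambda=\log n$, define

$$\mathcal L(\eta)=\mathbb P_n\big[(Y-m_A(X))^2+(A-p(X))^2\big]+\frac{K\ell(\eta)}n,$$

$$\hat\Sigma=\max_\eta\{\mathbb P_n\Gamma_\eta^2-\lambda\mathcal L(\eta)\}+\lambda\min_\eta\mathcal L(\eta).$$

**Theorem 4.5 (Low-sensitivity second moment).** *The sensitivity of $\hat\Sigma$ is at most $\Delta':=(\kappa^{-2}+4\log n)/n$, and*

$$\mathbb E|\hat\Sigma-\mathbb E\Gamma^2|\le C\big\{1/\log n+(\rho_\mu^2+\rho_\pi^2)\log n\big\}.$$

*Proof.* See Supplement B.2. ∎

Let $W_2$ be an independent standard Laplace variable. Define $\hat\sigma^2_{\rm DP}$ by clipping $\hat\Sigma+(2\Delta'/\varepsilon)W_2-\hat\tau_{\rm DP}^2$ to $[0,\kappa^{-2}]$.

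#### ③ Constructing CIs for the ATE under DP

Let $q(x)$ be the $(1-\alpha)$-quantile of $|xG/\sqrt n+(2\Delta/\varepsilon)W|$, where $G$ is standard normal and $W$ is an independent standard Laplace variable.

**Theorem 4.6 (Valid and efficient CIs).** *The interval $\mathrm{CI}_{\rm DP}=[\hat\tau_{\rm DP}\pm q(\hat\sigma_{\rm DP})]$ is $\varepsilon$-DP and has length at most $(C/\alpha)\{n^{-1/2}+1/(n\varepsilon)\}$. Consider any sequence of laws and dictionaries with $\sqrt n\rho_\mu\rho_\pi\to0$ and $\liminf\sigma>0$.*

*(a) For every sequence $\varepsilon_n>0$, the coverage tends to $1-\alpha$.*

*(b) If $\sqrt n\,\varepsilon_n\to\infty$, then $\hat\tau_{\rm DP}$ is efficient, and the endpoints equal the oracle Wald endpoints $\tilde\tau\pm z_{1-\alpha/2}\sigma/\sqrt n$ up to $o_P(n^{-1/2})$.*

*Proof.* See Supplement B.2. ∎

In particular, suppose the nuisance classes are learnable in the sense of Lemma 4.2, with exponents satisfying the usual condition $\beta_\mu+\beta_\pi>1/2$. Choose $\gamma$ with $(1-\gamma)(\beta_\mu+\beta_\pi)>1/2$. Then $\sqrt n\rho_\mu\rho_\pi\to0$ uniformly over the classes, and Theorem 4.6 applies.

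## 5 Optimality

### 5.1 Lower bounds

Let $\mathcal P(r_\mu,r_\pi)$ be the set of laws with $\rho_\mu\le r_\mu$ and $\rho_\pi\le r_\pi$, and put $r_n=n^{-1/2}+r_\mu r_\pi+1/(n\varepsilon)$. By Theorem 4.4, $\hat\tau_{\rm DP}$ has expected error at most $Cr_n$ on this set. By Markov's inequality, $[\hat\tau_{\rm DP}\pm Cr_n/\alpha]\cap[-1,1]$ has coverage at least $1-\alpha$ for every $n$. Approximate DP permits no better rate.

**Theorem 5.1 (Optimality).** *Let $0\le\delta\le\varepsilon\le1$.*

*(a) Let $\mathcal X=[0,1]^d$ and $\kappa,\alpha\le1/4$. Suppose both dictionaries contain the constant $1/2$ and $\mathcal D_\mu$ contains $x\mapsto x_1$, all with length at most $\ell_0$. Let $r_\mu^2,r_\pi^2\in[2\ell_0n^{\gamma-1},1]$. Every $(\varepsilon,\delta)$-DP interval with coverage at least $1-\alpha$ on $\mathcal P(r_\mu,r_\pi)$ has worst-case expected length at least $c\min(1,r_n)$, for an absolute $c>0$. The same bound holds for the expected error of every $(\varepsilon,\delta)$-DP estimator.*

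*(b) Fix any $P$ with $\sigma>0$. If $\liminf\sqrt n\,\varepsilon_n<\infty$, no sequence of $(\varepsilon_n,\delta_n)$-DP estimators is efficient at $P$.*

*Proof.* See Supplement B.2. ∎

### 5.2 Extension to minimal smoothness

Smoothness allows non-private efficiency beyond the product-rate condition. Privacy has the same cost there.

**Theorem 5.2 (Hölder nuisances).** *Let $X$ have an unknown density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$. Let $\pi$ and $\mu_0,\mu_1$ lie in known Hölder balls of orders $s_\pi>0$ and $s_\mu>0$, and put $s=(s_\pi+s_\mu)/d$. For every $\gamma\in(0,1)$ there is a statistic $\hat\tau$, computable in $O(n)$ arithmetic operations, with sensitivity at most $C/n$ and*

$$\mathbb E|\hat\tau-\tilde\tau|\le C\big(n^{-(1-\gamma)s}+n^{-1/2-c}\big).$$

*Here $C,c>0$ depend only on $\gamma$ and the model. If $(1-\gamma)s>1/2$ and $\liminf\sigma>0$, the conclusions of Theorem 4.6 hold with this statistic.*

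*Proof.* See Supplement C. ∎

For $s<1/2$, root-$n$ estimation is in general impossible even without privacy (Robins et al., 2009). Apart from the boundary $s=1/2$, the conditions for efficient private inference thus separate into $s_\pi+s_\mu>d/2$ and $\sqrt n\,\varepsilon\to\infty$.

## 6 Discussion

**Impact & limitations:** A global sensitivity bound can be combined with any standard noise mechanism. With Gaussian noise, $k$ effects can be released from one dataset under a total budget $(\varepsilon,\delta)$ with $\varepsilon<1$, each efficiently, whenever $k\log(1/\delta)=o(n\varepsilon^2)$. This is the same condition as for $k$ bounded means. The bound also shows that adversarially altering $m$ records moves $\hat\tau$ by at most $Cm/n$.

The results are theoretical, and the constants are large. Theorem 4.4 requires bounded outcomes, a known overlap bound and public dictionaries. It does not wrap an arbitrary training program. Direct computation enumerates the dictionaries, which are typically exponentially large, and we give a fast algorithm only for the Hölder model. Whether $\gamma=0$ is attainable remains open.

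**Conclusion:** Doubly robust inference does not require private or stable nuisance estimates. Under the product-rate condition, the ATE can be released with the same order of privacy noise as a sample mean, and this order is optimal.

# Supplement

## A Background

### A.1 Standard inequalities

**(F1)** If $|y|\le1$, then $\mathbb Ee^y\le\exp(\mathbb Ey+\mathbb Ey^2)$.

**(F2)** If $\lambda>0$ and $\sum_j\mathbb Ee^{y_j/\lambda}\le m$, then $\mathbb E\max_j(y_j)_+\le\lambda\log(1+m)$, by Jensen's inequality.

**(F3)** If $\xi$ has independent coordinates in $[-1,1]$ and $F$ is convex and differentiable, then $\operatorname{Var}F(\xi)\le4\mathbb E|\nabla F(\xi)|^2$ (Boucheron et al., 2013, Theorem 3.17).

**(F4)** If $F$ is a function of independent variables and $F^{(i)}$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$ (Efron–Stein; ibid., Theorem 3.1).

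### A.2 Why orthogonality does not bound sensitivity

Let $X$ be uniform on $[0,1]$, let $\pi=\mu_0=\mu_1=1/2$, and put $u=n^{-1/3}$. Consider the learner $\hat\mu_0=1/2$ and $\hat\mu_1=\hat\pi=1/2+u\mathbf 1\{X_1>1/2\}$. Its uniform error is at most $n^{-1/3}$ on every dataset, so it meets the assumptions of Lemma 4.2 in Schröder et al. (2025).

Take a dataset with half the records treated and all outcomes equal to $1/2$. Changing $X_1$ moves AIPW from $0$ to $2u^2/(1+2u)\asymp n^{-2/3}$. After adding Gaussian noise of order $\sqrt{\log n}/n$, the two output laws have total variation distance tending to one. This violates every fixed $(\varepsilon,\delta)$ with $\delta<1$. The example does not concern their alternative version with privatized nuisances.

### A.3 Origin of the techniques

The stability of a log-partition function underlies the exponential mechanism (McSherry and Talwar, 2007). Lindeberg replacement for such functions appears in Chatterjee (2005). The bounded pairwise comparisons $T_t$ are modeled on ρ-estimation (Baraud et al., 2017). Jiang and Huang (2020) use optimal values of doubly robust criteria as bounds.

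Lemma 4.2 is the classical entropy argument (cf. Yang and Barron, 1999). Theorem 5.1 uses known couplings (Barber and Duchi, 2014; Acharya et al., 2018) and mixtures (Robins et al., 2009; Jin and Syrgkanis, 2024). Supplement C uses the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020). The new elements are the moment-matched difference (1) and its adaptive combination (2).

## B Proofs

### B.1 Proofs of the supporting lemmas

**Proof of Lemma 4.2.** Work in $L_2(\nu)$. For $r\le1$, take a subset of $\mathcal H$ inside a ball of radius $2r$, with pairwise distances above $r$. With $m=\lceil(4C_0/r)^{1/\beta}\rceil$ draws, the learner identifies each member with probability at least $1/2$. The pairwise Kullback–Leibler divergences are at most $16mr^2/(\kappa(1-\kappa))$. Fano's inequality bounds the log-cardinality of the subset by $C'r^{2-1/\beta}$.

A maximal such subset is an $r$-net of that part of $\mathcal H$. Iterating from radius one gives $2^{-j}$-nets $\mathcal N_j\subset\mathcal H$, $j\ge0$, with $\log|\mathcal N_j|\le C'j2^{j(1/\beta-2)}$. Give members of $\mathcal N_j$ the length $\log|\mathcal N_j|+j+1$, using the smallest length for repeated functions. Retain those with length at most $n$. This is a dictionary.

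Choose $2^j\asymp n^{\beta(1-\gamma)}$. The length is then $O(n^{(1-\gamma)(1-2\beta)}\log n)$, which is at most $n$ for large $n$. Both terms of $\rho^2$ are $O(n^{-2\beta(1-\gamma)}\log n)$. For bounded $n$, use $j=0$. ∎

**Proof of Lemma 4.3.** By Vandermonde invertibility, there is a signed measure $c$ on $\{0,\dots,J\}$ with $\int x^l\,dc=\mathbf 1\{l=1\}$ for $0\le l\le J$. Its positive and negative parts $c^\pm$ have the same mass $m>0$. Let $\check c^-$ be the reflection of $c^-$ about zero.

The law $(c^-+\check c^-)/(2m)$ has mean zero. The law $(c^++\check c^-)/(2m)$ has mean $1/(2m)$ and the same moments of orders $2,\dots,J$. Dilate both by $2m$. ∎

**Notation for the remaining lemmas.** Put $\xi=U-Af_0(X)$ and $\xi'=U'-Ag_0(X)$. We use only that

$$A,U,U',f,g,f_0,g_0\in[0,1],\qquad\mathbb E[A\mid X]\ge\kappa,\qquad\mathbb E[\xi\mid X]=\mathbb E[\xi'\mid X]=0.$$

These facts hold for both arms and after exchanging the two nuisances. Define

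$$\Theta=\sum_{i\in I}(U'f_0+Ug_0-Af_0g_0)(Z_i),$$

$$a=\min_g\{N\|g-g_0\|^2+K\ell(g)\},\qquad b=\min_f\{N\|f-f_0\|^2+K\ell(f)\}.$$

Then $K\le a,b\le2Kn$. For $t>0$, let

$$e_f=f-f_0,\qquad H_t(x)=x\psi_t(x)=\min(x^2/t,|x|),\qquad\Lambda_t(f)=N\,\mathbb EH_t(e_f(X))+K\ell(f)/t.$$

The expectation in $\Lambda_t$ is over a fresh $X$. Finally, set $C_1=S^2/\kappa$, $C_2=32/\kappa$ and $C_3=4C_1+1$, so that $C_2C_3\le M$.

**Lemma B.1 (Moment-matched difference).** *There are random variables $\hat a,\zeta\ge0$ with $\mathbb E\hat a\le2a$ and $\mathbb E\zeta\le C\sqrt a$ such that the following holds. For every $f\in\mathcal F$, the quantity $\mathcal E(f)=\Psi(f)-\Theta-\sum_{i\in I}\xi_i'e_f(X_i)$ satisfies*

$$-\mathcal E(f)\le\zeta+t\hat a+2C_1\sum_{i\in I}H_t(e_f(X_i))\qquad\text{for all }t>0.$$

*For $t\le1$, the same bound holds for $+\mathcal E(f)$.*

*Proof.* Write $h=g-g_0$, $h_i=h(X_i)$ and $|h|^2=\sum_Ih_i^2$. For $c\ge0$, let

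$$V_c(v)=K\log\sum_g\exp\Big\{-\ell(g)+\frac1K\Big[\sum_I(v_ih_i+ch_i^2)+\sum_{I'}(2\xi_i'h_i-A_ih_i^2)\Big]\Big\}.$$

Then $V_0(v)=V(v)-\sum_Iv_ig_0(X_i)+L(g_0)$. Since the multiplier means are $1$ and $0$,

$$\mathcal E(f)=\Upsilon(R_f),\qquad\text{where }\Upsilon(v)=\mathbb E_1V_0(\omega\circ v)-\mathbb E_0V_0(\omega\circ v).$$

Let $\langle\cdot\rangle_v$ average over $g$ with weights proportional to the summands of $V_0(v)$. The function $V_0$ is convex, with gradient $(\langle h_i\rangle_v)_{i\in I}$. By Jensen's inequality,

$$\Xi(v):=V_{\kappa/4}(v)-V_0(v)=K\log\big\langle e^{\kappa|h|^2/(4K)}\big\rangle_v\ge\frac\kappa4\langle|h|^2\rangle_v.\tag{3}$$

*Step 1: the weights concentrate near $g_0$.* Fix $\omega\in[-S,S]^I$ and $c\le\kappa/2$, and take $v=\omega\circ\xi$. In the square bracket, each term from $I$ is bounded by $2S|h_i|$ and has mean at most $\kappa\|h\|^2/2$. Each term from $I'$ is bounded by $3|h_i|$ and has mean at most $-\kappa\|h\|^2$. By (F1), the summand for $g$ has expectation at most

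$$\exp\Big\{-\ell(g)+N\|h\|^2\Big(-\frac\kappa{2K}+\frac{13S^2}{K^2}\Big)\Big\}\le e^{-\ell(g)}.$$

Hence $\mathbb EV_c(\omega\circ\xi)\le0$. Keeping only the $g$ that attains $a$ gives $\mathbb EV_0(\omega\circ\xi)\ge-a$. It follows that

$$a_1:=\mathbb E_1\Xi(\omega\circ\xi)\qquad\text{and}\qquad a_0:=V_{\kappa/2}(0)-V_0(0)$$

each have expectation at most $a$. Set $\hat a=a_0+a_1$.

Now fix the data and any $v\in[-1,1]^I$. Since $\nu_0$ is centered, (F1) gives $\mathbb E_0e^{\omega_iv_ih_i/K}\le e^{\kappa h_i^2/(4K)}$. By Jensen's inequality, $\mathbb E_0V_{\kappa/4}(\omega\circ v)\le V_{\kappa/2}(0)$ and $\mathbb E_0V_0(\omega\circ v)\ge V_0(0)$. Thus

$$\mathbb E_0\Xi(\omega\circ v)\le a_0\qquad\text{for all }v\in[-1,1]^I.\tag{4}$$

*Step 2: the noise cancels.* Let $\mathcal A$ be generated by the records in $I'$ and the covariates in $I$. Given $\mathcal A$, the function $V_0$ is fixed and the $\xi_i$, $i\in I$, are independent and centered. So $\omega_i\xi_i$ has the same conditional moments of orders $1,\dots,J$ under $\nu_1$ and $\nu_0$.

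The derivative $\partial_i^{J+1}V_0$ is $K^{-J}$ times a cumulant of $h_i\in[-1,1]$, and is therefore bounded by $CK^{-J}$. Change the law of one $\omega_i$ at a time from $\nu_1$ to $\nu_0$, expanding $V_0$ to order $J$ in that coordinate around zero. The polynomial terms have equal expectations, so

$$|\mathbb E[\Upsilon(\xi)\mid\mathcal A]|\le CNK^{-J}\le C.$$

For fixed $\omega$, (F3) and (3) give

$$\operatorname{Var}(V_0(\omega\circ\xi)\mid\mathcal A)\le(16S^2/\kappa)\,\mathbb E[\Xi(\omega\circ\xi)\mid\mathcal A].$$

The variance of an average over $\omega$ is at most the average of the variances. Step 1 therefore yields $\mathbb E\operatorname{Var}(\Upsilon(\xi)\mid\mathcal A)\le Ca$. Since $a\ge1$, the variable $\zeta=|\Upsilon(\xi)|$ has mean at most $C\sqrt a$.

*Step 3: passing from $\xi$ to $R_f$.* We have $R_f=\xi+u$ with $u_i=-A_ie_f(X_i)$. Write $\mathsf H=\sum_IH_t(e_f(X_i))$. Use the arithmetic–geometric mean inequality where $|e_f(X_i)|\le t$, and $|h_i|\le1$ elsewhere. This gives

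$$\Big|\sum_I\omega_iu_ih_i\Big|\le\frac{t\kappa}4|h|^2+C_1\mathsf H.\tag{5}$$

Let $B(\omega)=V_0(\omega\circ R_f)-V_0(\omega\circ\xi)$. The gradient inequality for $V_0$ at each endpoint, with (3) and (5), gives for every $t>0$

$$-t\,\Xi(\omega\circ\xi)-C_1\mathsf H\le B(\omega)\le t\,\Xi(\omega\circ R_f)+C_1\mathsf H.\tag{6}$$

Now $\Upsilon(R_f)-\Upsilon(\xi)=\mathbb E_1B-\mathbb E_0B$. Use the left side of (6) under $\mathbb E_1$, and the right side with (4) under $\mathbb E_0$. This proves the first claim.

For $t\le1$, (5) and the concavity of $x\mapsto x^t$ give

$$B(\omega)=K\log\big\langle e^{\sum_I\omega_iu_ih_i/K}\big\rangle_{\omega\circ\xi}\le C_1\mathsf H+t\,\Xi(\omega\circ\xi).$$

Use this under $\mathbb E_1$, and the left side of (6) with (4) under $\mathbb E_0$. This proves the second claim. ∎

**Lemma B.2 (Penalties).** *There is a random $\hat b\ge0$ with $\mathbb E\hat b\le Cb$ such that, for all $t\in\mathcal T$ and $f\in\mathcal F$,*

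$$\min_{f'}Q_t(f')\le\hat b/t,\qquad\Lambda_t(f)\le C_2Q_t(f)+\hat b/t.$$

*Proof.* Let $f^*$ attain $b$, and write $e^*=e_{f^*}$ and $w=f-f^*$. Since $t\psi_t^2\le H_t$, we have $|\psi_t(w)e^*|\le H_t(w)/4+(e^*)^2/t$. A summand of $T_t(f,f^*)$ therefore satisfies

$$\tfrac12AH_t(w)-\psi_t(w)\xi+A\psi_t(w)e^*\ge-\frac{y+(e^*)^2}t,\qquad y:=t\big(\psi_t(w)\xi-\tfrac14AH_t(w)\big).$$

Here $\mathbb Ey\le-\kappa t\,\mathbb EH_t(w)/4$. Also $|y|\le\frac54t|\psi_t(w)|$, so $y^2\le2tH_t(w)$. Apply (F1) and (F2) at scale $16/\kappa\le K/2$. The variable

$$\zeta'=\max_{t\in\mathcal T,\,f}\Big(\sum_{I'}y_i+\frac{\kappa tN}8\mathbb EH_t(w)-\frac{K\ell(f)}2\Big)_+$$

has mean at most $(16/\kappa)\log(1+|\mathcal T|)\le CK\le Cb$.

Put $b_0=\zeta'+\sum_{I'}e^*(X_i)^2+K\ell(f^*)$, so that $\mathbb Eb_0\le Cb$. For all $t\in\mathcal T$ and $f$,

$$T_t(f,f^*)+\frac{K(\ell(f)-\ell(f^*))}t\ge\frac{\kappa N}8\mathbb EH_t(w)+\frac{K\ell(f)}{2t}-\frac{b_0}t.\tag{7}$$

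The left side is antisymmetric in its two functions, so $Q_t(f^*)\le b_0/t$. The left side is also at most $Q_t(f)$. Since $H_t(w+e^*)\le4H_t(w)+4(e^*)^2/t$, (7) gives

$$\Lambda_t(f)\le C_2\big(Q_t(f)+b_0/t\big)+4b/t.$$

Take $\hat b=C_2b_0+4b$. ∎

**Lemma B.3 (One-sided accuracy).** *Always $\mathbb E(\Theta-\Phi)_+\le C\sqrt{ab}$. If $b\le a$, then also $\mathbb E(\Phi-\Theta)_+\le C\sqrt{ab}$.*

*Proof.* Let $t_*$ be the smallest power of two that is at least $\sqrt{b/a}$. Then $t_*a+b/t_*\le3\sqrt{ab}$. If $b\le a$, then $t_*\in\mathcal T$, because $b/a\ge1/(2n)$. Otherwise $t_*>1$.

Write $H=H_{t_*}$, $\Lambda=\Lambda_{t_*}$ and $t_+=\max(1,t_*)$. On $[-1,1]$, we have $t_*H(x)\le x^2\le t_+H(x)$. Let $f_t$ minimize $Q_t$, with ties broken in a fixed order. It depends only on the records in $I'$. Define

$$\zeta_1=\max_f\Big(\sum_IH(e_f(X_i))-2\Lambda(f)\Big)_+,$$

$$\zeta_2=\max_{t\in\mathcal T}\Big(-\sum_I\xi_i'e_{f_t}(X_i)-\Lambda(f_t)\Big)_+,\qquad\zeta_3=\max_f\Big(\sum_I\xi_i'e_f(X_i)-\Lambda(f)\Big)_+.$$

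We apply (F1) and (F2) three times.

- At scale $1/t_*$, they give $\mathbb E\zeta_1\le1/t_*$.
- Conditionally on $I'$ and at scale $t_+$, they give $\mathbb E\zeta_2\le t_+\log(1+|\mathcal T|)\le CKt_+\le C\sqrt{ab}$.
- If $t_*\le1$, at scale $1$ they give $\mathbb E\zeta_3\le1$.

Put $\zeta_0=\zeta+t_*\hat a+2C_1\zeta_1$, which has mean at most $C\sqrt{ab}$. Lemma B.1 at $t_*$ yields

$$\Psi(f_t)\ge\Theta-C_3\Lambda(f_t)-\zeta_0-\zeta_2\qquad(t\in\mathcal T),\tag{8}$$

$$\Psi(f)\le\Theta+C_3\Lambda(f)+\zeta_0+\zeta_3\qquad(f\in\mathcal F,\text{ if }t_*\le1).\tag{9}$$

We claim that, for every $t\in\mathcal T$,

$$\Lambda(f_t)\le C_2Q_t(f_t)+(C_2+1)\hat b/t_*.\tag{10}$$

This follows from Lemma B.2 in three cases.

- If $t\le t_*\le1$, apply the lemma at $t_*$ and use $Q_{t_*}\le Q_t$.
- If $t_*<t$, use that $t\Lambda_t(f)$ is nondecreasing in $t$ for fixed $f$. Then $t_*\Lambda(f_t)\le t\Lambda_t(f_t)\le(C_2+1)\hat b$.
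- If $t_*>1$, then $\Lambda=\Lambda_1/t_*$. Apply the lemma at $1$ and use $Q_1\le Q_t$.

By (2), (8) and (10), simultaneously for all $t\in\mathcal T$,

$$\Phi_t\ge\Psi(f_t)+MQ_t(f_t)\ge\Theta-\zeta_0-\zeta_2-C\hat b/t_*.$$

This proves the first assertion. If $b\le a$, then (9) and Lemma B.2 give

$$\Phi\le\Phi_{t_*}\le\Theta+\zeta_0+\zeta_3+(C_3+2M)\hat b/t_*,$$

which proves the second. ∎

### B.2 Proofs of the main theorems

**Proof of Theorem 4.4.** (a) Maxima, minima, averages and the map $x\mapsto K\log\sum_ge^{x_g/K}$ are 1-Lipschitz in the supremum norm.

Replacing a record in $I$ changes each $\Psi(f)$ by at most $1+4S$ and leaves $Q_t$ unchanged. Replacing a record in $I'$ changes $L(g)$ by at most $3$, $\Psi(f)$ by at most $6$, and $Q_t(f)$ by at most $2$. Hence $\Phi$, $\Phi'$ and $\hat\Theta_I$ have sensitivity at most $\max(1+4S,\,6+6M)\le7M$. Two halves and two arms give $28M/(2N\kappa)\le42M/(\kappa n)$.

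(b) The sum $\Theta$ is unchanged when the nuisances are exchanged, while $a$ and $b$ swap. By Lemma B.3,

$$\mathbb E(\Theta-\hat\Theta_I)_+\le\mathbb E(\Theta-\Phi)_++\mathbb E(\Theta-\Phi')_+\le C\sqrt{ab}.$$

For the other direction, use $\hat\Theta_I\le\Phi$ if $b\le a$, and $\hat\Theta_I\le\Phi'$ otherwise. Thus $\mathbb E|\hat\Theta_I-\Theta|\le C\sqrt{ab}$.

Since $|\kappa/p-\kappa/\pi|\le|p-\pi|/\kappa$, we have $a\le Cn\rho_\pi^2$. Likewise $b\le Cn\rho_\mu^2$. Sum over halves and arms and divide by $2N\kappa$. If $n$ is odd, the unused record contributes at most $C/n\le C\rho_\mu\rho_\pi$. ∎

**Proof of Theorem 4.5.** One replacement changes $\mathbb P_n\Gamma_\eta^2$ by at most $\kappa^{-2}/n$ and $\mathcal L(\eta)$ by at most $2/n$. This gives the sensitivity bound.

Let $e=(m_0-\mu_0,m_1-\mu_1,p-\pi)(X)\in\mathbb R^3$. Let $y_\eta$ be the squared loss of $\eta$ minus that of the true nuisances. Then $|y_\eta|\le3|e|$ and $\kappa\mathbb E|e|^2\le\mathbb Ey_\eta\le\mathbb E|e|^2$. Replacing $\mathcal L$ by $\mathcal L^\circ(\eta)=\mathbb P_ny_\eta+K\ell(\eta)/n$ leaves $\hat\Sigma$ unchanged.

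The variable $\kappa|e|^2/2-y_\eta$ is bounded by $4|e|$ and has mean at most $-\kappa\mathbb E|e|^2/2$. Apply (F1) and (F2) at scale $K\ge32/\kappa$. There is $\zeta\ge0$ with $\mathbb E\zeta\le K$ such that

$$\tfrac\kappa2\,\mathbb P_n|e|^2\le\mathcal L^\circ(\eta)+\zeta/n\qquad\text{for all }\eta.$$

Also $|\Gamma_\eta^2-\Gamma^2|\le C|e|\le C/\lambda+\lambda\kappa|e|^2/2$. Therefore

$$|\mathbb P_n\Gamma_\eta^2-\mathbb P_n\Gamma^2|\le C/\lambda+\lambda\zeta/n+\lambda\mathcal L^\circ(\eta).$$

Use this for all $\eta$ to bound $\hat\Sigma$ from above, and at the minimizer of $\mathcal L^\circ$ to bound it from below. We obtain

$$|\hat\Sigma-\mathbb P_n\Gamma^2|\le C/\lambda+\lambda\zeta/n+\lambda\min_\eta\mathcal L^\circ(\eta).$$

Finally, $\mathbb E\min_\eta\mathcal L^\circ+K/n\le C(\rho_\mu^2+\rho_\pi^2)$ and $\mathbb E|\mathbb P_n\Gamma^2-\mathbb E\Gamma^2|\le Cn^{-1/2}$. ∎

**Proof of Theorem 4.6.** Privacy follows by composing two Laplace mechanisms and post-processing. The length bound follows from Markov's inequality and $\hat\sigma_{\rm DP}\le1/\kappa$.

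Both rates are at least $n^{(\gamma-1)/2}$. Thus $\sqrt n\rho_\mu\rho_\pi\to0$ forces each to be $o(n^{-\gamma/2})$. Theorems 4.4 and 4.5 give

$$\hat\tau-\tilde\tau=o_P(n^{-1/2}),\qquad\hat\Sigma-\mathbb E\Gamma^2=o_P(1).\tag{11}$$

It suffices to consider subsequences along which $\sigma\to\sigma_\infty>0$ and $2\sqrt n\Delta/\varepsilon_n\to u\in[0,\infty]$.

If $u<\infty$, then $\Delta'/\varepsilon_n=O(n^{-1/2}\log n)$, so $\hat\sigma_{\rm DP}\to\sigma_\infty$ in probability. The central limit theorem for bounded variables gives $\sqrt n(\hat\tau_{\rm DP}-\tau)\Rightarrow\sigma_\infty G+uW$. Moreover, $\sqrt n\,q(\hat\sigma_{\rm DP})$ converges in probability to the $(1-\alpha)$-quantile of $|\sigma_\infty G+uW|$. This proves (a) for finite $u$, and the case $u=0$ proves (b).

If $u=\infty$, divide by $2\Delta/\varepsilon_n$ instead. The error converges in law to $W$. Since $\hat\sigma_{\rm DP}$ is bounded, the half-width converges to the $(1-\alpha)$-quantile of $|W|$. ∎

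**Proof of Theorem 5.1.** On neighboring datasets, the output laws differ in total variation by at most $e^\varepsilon-1+\delta\le3\varepsilon$. At Hamming distance $m$, they differ by at most $3\varepsilon m$.

(a) Let $P_0$ have uniform $X$, Bernoulli outcomes, $\pi=\mu_1=1/2$ and $\mu_0(x)=x_1$. Its ATE is zero. Suppose a mixture of laws in the model, all with ATE $\tau'$, gives an output law within total variation $1/4$ of the output law under $P_0$.

Under $P_0$, the interval then contains both $0$ and $\tau'$ with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is at least $|\tau'|/4$. Le Cam's two-point bound likewise gives a worst-case estimation error of at least $|\tau'|/4$. We construct two such alternatives.

First, change only the density of $X$, to $1+u(2x_1-1)$. Then $\tau'=-u/6$. The one-record total variation is $u/4$, and the Kullback–Leibler divergence is at most $u^2/3$. By coupling and Pinsker's inequality, the outputs differ by at most $\min\{3n\varepsilon u/4,\ u\sqrt{n/6}\}$. This is at most $1/4$ for

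$$u=\tfrac13\min\{1,\max(n^{-1/2},1/(n\varepsilon))\}.$$

Second, keep $X$ uniform and cut the cube into $2n^2$ equal slabs. Let $\varsigma(x)$ equal an independent random sign on one half of each slab and its negative on the other half. With $u=r_\pi/2$ and $v=r_\mu/4$, set

$$\pi=(1+u\varsigma)/2,\qquad\mu_1=1/2+v(\varsigma-u).$$

Each such law lies in the model and has ATE $-uv$. Averaging over a sign gives $\mathbb E[(1+u\varsigma)(\varsigma-u)]=0$, so the averaged law of $(A,Y)$ given $X$ is the one under $P_0$. The mixture therefore agrees with $P_0^n$ when all records fall in different slabs. This event has probability at least $3/4$. Taking the larger of the two bounds proves (a).

(b) Suppose $T$ is private and efficient at $P$. Pass to a subsequence with $\sqrt n\,\varepsilon_n\le c_0$. For fixed $u>0$ and large $n$, let $dP'=(1+u(\Gamma-\tau)/\sqrt n)\,dP$. The likelihood ratio of the $n$-fold products has second moment at most $e^{u^2\sigma^2}$. Hence $\sqrt n(T-\mathbb P_n\Gamma)\to0$ in probability under both laws, where $\Gamma$ remains the score of $P$.

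Couple $D\sim P^n$ and $D'\sim(P')^n$ maximally and independently in each coordinate. Their expected Hamming distance is at most $u\sigma\sqrt n/2$. The difference between the two values of $\sqrt n\,\mathbb P_n\Gamma$ has mean $u\sigma^2$ and variance $O(n^{-1/2})$. So $\sqrt n(T(D')-T(D))\to u\sigma^2$ in probability, however the outputs are coupled.

By privacy, the outputs can be coupled to coincide with probability at least $1-3c_0u\sigma/2$. For small $u$, this is a contradiction. ∎

## C Extension to Hölder nuisances

**Proof of Theorem 5.2.** Constants here may depend on the model. It suffices to treat $\theta_1=\mathbb E\mu_1(X)$ and large $n$. Discarding fewer than $J!$ records changes $\tilde\tau$ by $O(1/n)$, so assume that $J!$ divides $n$.

**Construction.** Partition $[0,1]^d$ into $k\asymp n^{1-\gamma}$ equal cubes $B$. Let $\phi$ be an orthonormal basis of the polynomials of degree at most $\lfloor\max(s_\pi,s_\mu)\rfloor$ on $[0,1]^d$. Let $\phi_B$ be its affine transfer to $B$, set to zero outside $B$. Define

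$$\mathbf w_B(Z)=k\big(A\phi_B\phi_B^\top,\ \phi_B,\ AY\phi_B\big)(X),\qquad w_B=\mathbb E\mathbf w_B=(G_B,u_B,v_B).$$

The $w_B$ are bounded and satisfy $G_B\succeq\kappa^2\mathrm{Id}$. They lie in a known compact set near which $(G,u,v)\mapsto u^\top G^{-1}v$ is smooth. Multiply this map by a piecewise polynomial cutoff to obtain a compactly supported $C^{2J}$ function $F$ that agrees with it near that set.

For a block of $m$ records, let $\bar w_B$ be the block mean of $\mathbf w_B$, and put $T=k^{-1}\sum_BF(\bar w_B)$. For $j=1,\dots,J$, split the data into $j$ equal blocks and let $\bar T_j$ be the average of their statistics. Set

$$\hat\theta_1=\sum_{j=1}^J(-1)^{j-1}\binom Jj\bar T_j.$$

This takes $O(n)$ operations.

**Sensitivity.** Replacing a record moves at most two of the $\bar w_B$, each by at most $Ck/m$. Since $F$ is globally Lipschitz, $T$ moves by at most $C/m$. As $m\ge n/J$, the sensitivity of $\hat\theta_1$ is at most $C/n$.

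**Approximation.** The bounded functions $f_k=\sum_B\phi_B^\top G_B^{-1}v_B$ and $g_k=\sum_B\phi_B^\top G_B^{-1}u_B$ are the $L_2(\pi\,dP_X)$ projections of $\mu_1$ and $1/\pi$ onto the piecewise polynomials. Taylor approximation gives

$$\|f_k-\mu_1\|\le Ck^{-s_\mu/d},\qquad\|g_k-1/\pi\|\le Ck^{-s_\pi/d}.$$

Let $\theta^{(k)}=k^{-1}\sum_BF(w_B)=\mathbb E[\pi f_kg_k]$. By orthogonality,

$$|\theta_1-\theta^{(k)}|=\big|\mathbb E[\pi(\mu_1-f_k)(1/\pi-g_k)]\big|\le Ck^{-s}.$$

The linear term is

$$\Gamma_k:=k^{-1}\sum_B\nabla F(w_B)\cdot\mathbf w_B=f_k+Ag_k(Y-f_k).$$

Its $L_2$ distance from the treated part of $\Gamma$ is at most $Ck^{-\min(s_\pi,s_\mu)/d}$. We can write

$$T=\theta^{(k)}+(\mathbb P_m-P)\Gamma_k+\mathcal R,\qquad\mathcal R=k^{-1}\sum_Br_B(\bar w_B-w_B),$$

where $r_B$ is the first-order Taylor remainder of $F$ at $w_B$. It satisfies $|\nabla r_B(x)|\le C|x|$.

**Mean of the remainder.** The vector $\mathbf w_B$ is bounded by $Ck$ and is nonzero with probability at most $C/k$. Its joint cumulants of order $i$ are therefore $O(k^{i-1})$.

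A central moment of $\bar w_B$ of order $r$ is a sum over partitions of $r$ indices into blocks of size at least two. A partition with $r-l$ blocks contributes $m^{-l}$ times a coefficient that is $O(k^l)$ and does not depend on $m$. Here $l\ge r/2$. In particular, since $k\le m$, we have $\mathbb E|\bar w_B-w_B|^{2J}\le C(k/m)^J$. Expanding $F$ to order $2J-1$ gives

$$\mathbb E\mathcal R=\sum_{l=1}^{J-1}c_lm^{-l}+O\big((k/m)^J\big),$$

with $c_l$ independent of $m$. For $0\le l<J$, we have $\sum_{j=1}^J(-1)^{j-1}\binom Jjj^l=\mathbf 1\{l=0\}$. With $m=n/j$, all terms involving $c_l$ therefore cancel in $\hat\theta_1$.

**Variance of the remainder.** Define $\bar w_B^{(i)}$ and $\mathcal R^{(i)}$ by setting the contribution of record $i$ to zero. If $B$ contains $X_i$, then

$$|\mathcal R-\mathcal R^{(i)}|\le\frac Cm\Big(|\bar w_B^{(i)}-w_B|+\frac km\Big).$$

Each $\bar w_B^{(i)}$ is independent of $Z_i$ and satisfies $\mathbb E|\bar w_B^{(i)}-w_B|^2\le Ck/m$. By (F4), $\operatorname{Var}\mathcal R\le Ck/m^2$.

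**Conclusion.** Combining these bounds for the two arms,

$$\mathbb E|\hat\tau-\tilde\tau|\le C\Big\{k^{-s}+\Big(\frac kn\Big)^J+\frac{\sqrt k}n+n^{-1/2}k^{-\min(s_\pi,s_\mu)/d}\Big\}.$$

This is the stated bound, because $k\asymp n^{1-\gamma}$ and $\gamma J\ge1$.

For Step ②, take dictionaries of functions that are constant on each of about $n^{(1-\gamma)/2}$ equal cubes, with values on a grid of mesh at most $1/n$ and equal code lengths. Both rates are then polynomially small, so $\hat\Sigma$ is consistent by Theorem 4.5. If $(1-\gamma)s>1/2$, then (11) holds, and the rest of the proof of Theorem 4.6 applies unchanged with $\Delta=C/n$. ∎
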